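# Lossy Compression with Non-Causal Actions Has No Computable Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder sees a memoryless state sequence in advance and acts on it through a memoryless channel, whose output is then compressed with loss. Zhao, Chia and Weissman gave a single-letter achievable rate for this problem and left the optimal rate $R$ open. We prove that $R$ has no computable constant-factor approximation when the finite alphabets are part of the input. For every $\epsilon\in(0,1/2)$, no algorithm can distinguish $R\le\epsilon\log|\hat{\mathcal Y}|$ from $R\ge(1-\epsilon)\log|\hat{\mathcal Y}|$, where $\hat{\mathcal Y}$ is the reconstruction alphabet. This already holds with no side information, no action cost, and zero distortion under a $0/1$ distortion measure. We also show that, without side information, the single-letter rate exceeds $R$ by at most $\sqrt{2R\log|\mathcal Y|}$, where $\mathcal Y$ is the output alphabet. This estimate is sharp up to the constant.

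## I. Introduction

Suppose that we may modify a source before describing it. An action encoder observes a state sequence $S^n$ and chooses actions $A^n$. A channel turns states and actions into an output $Y^n$, which a separate compressor must describe. How compressible can the output be made?

Zhao, Chia and Weissman [1] posed this question. For lossless description they found the rate $\min\,[I(V;S)+H(Y|V)]$, a counterpart of the Gel'fand–Pinsker formula [2]. They also found a single-letter formula for lossy description with causal actions. For lossy description with non-causal actions they proved that

$$\min\,[I(V;S)+I(Y;\hat Y|V)]$$

is achievable, and gave no converse.

We show that this last case has no general computable formula, even an approximate one. It is undecidable whether the best scheme saves more than 99% of the uncompressed description length or less than 1%. Thus the combination of non-causal actions and lossy description rules out a computable characterization of the kind discussed by Körner [3], although each feature alone admits one.

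The reason is a new kind of coding gain. The action encoder can arrange for several letters to carry the same data. After seeing the channel noise, the compressor can then choose one reconstruction that suits all of these letters. We prove that, for suitable channels, any appreciable saving must come from such repetition. The patterns of repetition can encode strategies for a nonlocal game.

Several impossibility results precede ours. Elkouss and Pérez-García [4] treated channels with memory, and Li [5] proved that network coding is undecidable. Huang, Liu and Liu [6] showed that Marton's inner bound is not tight. The closest works are those of Xiao [7] on quantum capacity and Wydaeghe [8] on Gaussian networks. The latter also surveys recent uncomputability results for discrete relay and interference channels. The approximation theorems in [7], [8] concern additive error. We know of no earlier classical memoryless problem for which nearly zero rate and nearly maximal rate have been shown to be indistinguishable.

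Our source of undecidability is the refinement by Bowen, Chapman and Vidick [10] of $\mathrm{MIP}^*=\mathrm{RE}$ [9]. As in [7], the letters of a block serve as the vertices of an unknown finite structure, and each letter holds tables of identifiers made locally distinct by a coloring. The converse in [7] recovers the structure from nearly optimal inputs. We must recover it from codes that barely compress at all. For this we prove a structure theorem for random hashing (Lemma 2), using the polynomial Freiman–Ruzsa theorem [11] and the long code test [12].

Section II gives the definitions. Section III proves the inapproximability theorem. Section IV determines how far the single-letter rate can be from the optimum, and Section V lists open questions.

## II. Definitions

Logarithms are binary, alphabets are finite, and $[n]=\{1,\dots,n\}$. A function of one letter acts on sequences coordinatewise. There is no side information.

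### A. Codes

An *instance* consists of a state distribution $p(s)$, a channel $p(y|a,s)$, a cost $\Lambda(a,s,y)$ and a distortion measure $d(y,\hat y)$. The states are i.i.d. and the channel is memoryless. An $(n,2^{nR})$ code has three parts:

- an action encoder $\mathcal S^n\to\mathcal A^n$;
- a compressor that maps $Y^n$ to one of at most $2^{nR}$ messages;
- a decoder that maps the message to $\hat Y^n$.

We write $R(B,D)$ for the infimum of the rates of code sequences whose expected cost and distortion per letter have upper limits at most $B$ and $D$.

### B. The single-letter bound

Let

$$R_1(B,D)=\min\,[I(V;S)+I(Y;\hat Y|V)],\tag{1}$$

where the minimum is over laws $p(s)p(v,a|s)p(y|a,s)p(\hat y|y,v)$ with cost at most $B$ and distortion at most $D$. By [1, Theorem 4], $R(B,D)\le R_1(B,D)$. In [1] the action is a function of $(S,V)$. This gives the same minimum, since independent randomness can be absorbed into $V$. By the support lemma, $|\mathcal V|\le|\mathcal S|+2$ suffices in (1). In particular, $R_1$ is lower semicontinuous.

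### C. Simple instances

An instance is *simple* if its probabilities are rational, $\Lambda\equiv0$, $d$ takes values in $\{0,1\}$, and every $y$ has a reconstruction of distortion zero. For such an instance put

$$R=R(0,0),\qquad R_1=R_1(0,0),\qquad \ell=\log|\hat{\mathcal Y}|.$$

Sending a valid reconstruction of each letter without compression shows that $R\le\ell$. A real function of simple instances is *computable* if one algorithm evaluates it to any requested accuracy.

## III. Approximating the optimal rate

**Theorem 1 (Compressibility is undecidable).** *Fix $\epsilon\in(0,1/2)$. Call a simple instance with $\ell\ge1/\epsilon$ compressible if $R\le\epsilon\ell$, and incompressible if $R\ge(1-\epsilon)\ell$. No algorithm halts on every incompressible instance and on no compressible instance.*

*Remarks*

- Constant side information is allowed in [1]. The theorem therefore covers both of its non-causal lossy problems, with side information at both ends or only at the decoder.
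- The alphabets vary with the instance. We make no claim for alphabets of a fixed size.

**Corollary 1 (Computable bounds).** *Let $F$ be a computable function of simple instances, and let $\epsilon\in(0,1/2)$ be rational.*

*(a) If $F\ge R$ always, then some instance has $R\le\epsilon\ell$ and $F>(1-\epsilon)\ell$.*

*(b) If $F\le R$ always, then some instance has $R\ge(1-\epsilon)\ell$ and $F\le\epsilon\ell$.*

*(c) There is no constant $c$ such that $R\le F\le cR+c$ always.*

*Proof.* For (a), apply Theorem 1 with $\epsilon/2$ to the algorithm that halts exactly when $F>(1-\epsilon)\ell$. For (b), apply it with $\epsilon$ to the algorithm that halts exactly when $F>\epsilon\ell$. The instance in (a) has $\ell\ge1/\epsilon$, so the bounds in (c) would give $1-\epsilon<2c\epsilon$ for arbitrarily small $\epsilon$. ∎

Part (a) applies to $R_1$. It also applies to the multi-letter extensions of $R_1$, even if the number of letters is any computable function of the instance.

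We prove Theorem 1 in two stages. First we simulate many lossless compressors with one lossy compressor. Then we encode a game in the problem with many compressors.

### A. From many views to one compressor

A *view system* consists of a finite set $\mathcal X$ of *records*, an onto map $\sigma:\mathcal X\to\mathcal S$, and a list of *views* $f_1,\dots,f_J:\mathcal X\to\{0,1\}$. A random sequence $X^n$ is *admissible* if $\sigma(X_1),\dots,\sigma(X_n)$ are i.i.d. uniform. Define

$$h=\inf_{n,\ X^n\text{ admissible}}\ \frac1{nJ}\sum_{j=1}^J H(f_j(X^n)).$$

A *$k$-sharing* consists of a length $n$, a map $s^n\mapsto x^n$ with $\sigma(x_i)=s_i$, and, for each $j$, a partition of $[n]$ into $k$-element sets on which $f_j(x_i)$ is constant. The partitions may depend on $j$ but not on $s^n$.

**Lemma 1.** *Given a view system, an integer $k\ge2$ and a rational $\epsilon\in(0,1)$, one can compute a simple instance with $\ell\ge1/\epsilon$ and $R\ge(h-\epsilon)\ell$. If the system has a $k$-sharing, this instance has $R\le\ell/k$.*

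#### Construction

Choose integers $q\ge4J/\epsilon$ and $G\ge32q^2/\epsilon^2$. Choose integers $L_1,\dots,L_J$ successively so that

$$\log(L_j/k)\ge G(1+\kappa_{j-1}),\qquad\text{where }\kappa_j=k\sum_{j'\le j}\log L_{j'}.$$

Put $\kappa=\kappa_J$. A *seed* for view $j$ is a tuple $e\in[L_j]^k$.

Let $m\ge4(G+1)q\kappa/\epsilon$ be a power of $q$ with exponent at least $\max_j L_j^k$. For each $j$, assign a different base-$q$ digit to each seed $e$. Let $\mathcal T_j(e)$ be the set of $t\in[m]$ for which that digit of $t-1$ is zero. Then

$$|\mathcal T_j(e)|=m/q,\qquad |\mathcal T_j(e)\cap\mathcal T_j(e')|=m/q^2\quad(e\ne e').\tag{2}$$

One letter of the instance is as follows.

- The state $(s_t)_{t\le m}$ is uniform on $\mathcal S^m$, and the action is $(x_t)_{t\le m}\in\mathcal X^m$.
- The channel replaces any $x_t$ with $\sigma(x_t)\ne s_t$ by a fixed record of state $s_t$. It outputs the resulting records, together with independent uniform $b_j\in[L_j]$ for $j\in[J]$.
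- A reconstruction is a list $(e_j,z_j)_{j\le J}$, where $e_j$ is a seed and $z_j\in\{0,1\}^{m/q}$.
- The distortion is zero if, for every $j$, the number $b_j$ is an entry of $e_j$ and $z_j=(f_j(x_t))_{t\in\mathcal T_j(e_j)}$. Otherwise it is one.

Thus $\ell=Jm/q+\kappa\ge1/\epsilon$.

#### Proof of achievability for Lemma 1

On a block of $n$ letters, the action encoder applies the $k$-sharing separately in each of the $m$ layers. Consider a set $\{i_1,\dots,i_k\}$ in the partition for view $j$. The compressor gives all its members the seed $(b_{j,i_1},\dots,b_{j,i_k})$. They then have the same string $z_j$, so the pair $(e_j,z_j)$ is sent only once. This code has distortion zero and rate $\ell/k$. ∎

#### Proof of converse for Lemma 1

Take codes with distortion $D_n\to0$, and replace each incorrect reconstruction letter by a correct one. This adds at most $n(H_2(D_n)+D_n\ell)=o(n)$ to the entropy of the reconstruction, where $H_2$ is binary entropy. It suffices to bound $H(\hat Y^n)$ when every letter is correct.

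The array $X=(X_{i,t})$ of output records is admissible, has length $nm$, and is independent of the noise $(b_{j,i})$. Let $E_j$ and $Z_j$ be the sequences of seeds and strings for view $j$. Put $W_j=(E_{j'},Z_{j'})_{j'<j}$. Then

$$H(\hat Y^n)\ge\sum_j H(Z_j|E_j,W_j).\tag{3}$$

Fix $j$. Using fresh randomness, draw $\mathbf E=(E^{(1)},\dots,E^{(G)})$ independently from the conditional law of $E_j$ given $(X,W_j)$. We first show that these copies rarely agree.

The earlier strings are determined by $X$ and the earlier seeds. Hence

$$\sum_i I(b_{j,i};X,W_j)\le I(b_j^n;X,W_j)\le n\kappa_{j-1}.$$

Let $p_i$ be the probability that $b_{j,i}$ is an entry of $E_i^{(1)}$. Fano's inequality for lists gives $I(b_{j,i};X,W_j)\ge p_i\log(L_j/k)-1$. Therefore $\sum_i p_i\le n/G$. Since $b_{j,i}$ is always an entry of $E_{j,i}$,

$$\Pr(E_i^{(1)}=E_i^{(2)})=\Pr(E_i^{(1)}=E_{j,i})\le p_i.$$

Let $c_{i,t}$ be the fraction of $g\in[G]$ with $t\in\mathcal T_j(E_i^{(g)})$. By (2), the average of $(c_{i,t}-1/q)^2$ over $t$ is at most the fraction of pairs $(g,g')$ with $E_i^{(g)}=E_i^{(g')}$. By Cauchy–Schwarz,

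$$\mathbb E\sum_{i,t}|c_{i,t}-1/q|\le nm\sqrt{2/G}\le\frac{\epsilon nm}{4q}.\tag{4}$$

Put $U=f_j(X)$. For a fixed value of $(\mathbf E,W_j)$, let $\gamma_{i,t}\in[0,1]$ be the conditional entropy of $U_{i,t}$ given all lexicographically earlier entries. As in Shearer's inequality [13],

$$
\begin{aligned}
H(Z_j|E_j,W_j)
&\overset{(a)}{\ge}\mathbb E\sum_{i,t}c_{i,t}\gamma_{i,t}\\
&\overset{(b)}{\ge}\frac1qH(U|\mathbf E,W_j)-\frac{\epsilon nm}{4q}\\
&\overset{(c)}{\ge}\frac1q\Big(H(U)-\frac34\epsilon nm\Big).
\end{aligned}
$$

For (a), replace $E_j$ by $E^{(g)}$, condition on all of $\mathbf E$, apply the chain rule to the selected entries of $U$, and average over $g$. Step (b) is (4). Step (c) uses $H(\mathbf E,W_j)\le n(G\kappa+\ell)\le\epsilon nm/2$.

Summing in (3) gives $R\ge(Jm/q)(h-3\epsilon/4)$. Since $Jm/q\ge(1-\epsilon/4)\ell$, $h\le1$ and $R\ge0$, we obtain $R\ge(h-\epsilon)\ell$. ∎

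### B. Views from a game

The next lemma says that a random hash of a sequence is compressible only to the extent that the sequence repeats its entries. Moreover, the pattern of repetition reveals a bounded amount of information per letter, however large the alphabet is.

**Lemma 2 (Structure of compressible hashes).** *For every $c\ge1$ and $\eta>0$ there is $\tau$ with the following property, for all $n$. Let $S^n$ be i.i.d. uniform on $\mathcal S$, where $\log|\mathcal S|\ge\tau$. Let $X^n$ take values in $\Sigma^n$, where $|\Sigma|\le|\mathcal S|^c$. Suppose that each value of $X_i$ is compatible with at most $c$ values of $S_i$. Let $\phi:\Sigma\to\mathbb F_2$ be an independent uniformly random function.*

*Then a randomized map of $X^n$ produces a partition $\Pi$ of $[n]$ such that $X_i$ is constant on each class and*

$$I(\Pi;X^n)\le\tau n,\qquad \mathbb E|\Pi|\le H(\phi(X^n)|\phi)+\eta n.$$

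*Proof.* See the Appendix. ∎

A *game* has a question set $\mathcal Q$, an answer set $\mathcal O=\mathbb F_2^w$, and a set of rejected tuples $(u,v,a,b)\in\mathcal Q^2\times\mathcal O^2$. The questions $u,v$ are independent and uniform. The value $\omega$ is the supremum of the acceptance probability over finite-dimensional entangled strategies.

In particular, let $M_a^u$ be real positive semidefinite $n\times n$ matrices with $\sum_aM_a^u=I$. Measuring a maximally entangled state gives

$$\omega\ge\mathbb E_{u,v}\sum_{(a,b)\text{ accepted}}\frac1n\operatorname{tr}(M_a^uM_b^v).\tag{5}$$

A *perfect permutation strategy* assigns to each question $u$ a representation $\rho^u$ of $\mathcal O$ by signed permutation matrices of a common size. We require that the projections

$$P_a^u=\frac1{|\mathcal O|}\sum_{z\in\mathcal O}(-1)^{a\cdot z}\rho^u(z)$$

satisfy $\operatorname{tr}(P_a^uP_b^v)=0$ for every rejected tuple.

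We use the following consequence of known results.

**Fact.** *From a Turing machine and an integer $t\ge1$, one can compute a game $\mathcal G_t$. If the machine halts, every $\mathcal G_t$ has a perfect permutation strategy. Otherwise $\omega(\mathcal G_t)\to0$ as $t\to\infty$.*

Indeed, [10, Theorems 1.1 and 2.31] computes a game with a possibly nonuniform question distribution. If the machine halts, a signed permutation strategy wins with certainty. Otherwise every strategy of the form $\operatorname{tr}(P_a^uP_b^v)/\dim$, with projective measurements, wins with probability at most $1/2$.

Pad the answers to a common length. Make the questions uniform, accepting all answers on pairs outside the original support. Then additionally reject unequal answers to equal questions. Perfect permutation strategies remain perfect.

If the new game has value one, a limit of its strategies is a perfect, and hence synchronous, correlation. By [14, Theorem 3.6], such a correlation is a limit of finite-dimensional synchronous correlations. These are mixtures of the trace strategies above [15]. So the new game has value below one in the non-halting case.

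Let $\mathcal G_t$ be its $t$-fold parallel repetition. Yuen [16] proved that repetition drives any entangled value below one to zero. In the halting case, tensor powers give perfect permutation strategies.

**Lemma 3.** *Fix a game of value $\omega$ and an integer $k\ge2$. For each $\mathcal S$ with $|\mathcal S|\ge2$, the computable construction below gives either an empty set of records or a view system.*

*(a) If the game has a perfect permutation strategy, it gives a view system with a $k$-sharing.*

*(b) For every $\eta>0$ and all sufficiently large $\mathcal S$, any view system that it gives has $h\ge1-k\omega-\eta$.*

#### Construction

Put $K=k|\mathcal O|$ and $\Delta=(|\mathcal Q|K)^2$. A *name* is an element of $\mathcal S\times[\Delta]$.

A *table* $T$ has two parts. The first is an ordered list of at most $K$ distinct names, whose underlying set is denoted by $N(T)$. The second is a family $(T_a)_{a\in\mathcal O}$ of orthogonal projections on $\mathbb R^{N(T)}$ that sum to the identity and have entries in $|\mathcal O|^{-1}\mathbb Z$. We extend these matrices by zero to all names. There are finitely many tables.

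A *record* consists of a name $\nu$ and tables $(T^u)_{u\in\mathcal Q}$ such that:

- $\nu\in N(T^u)$ for every $u$;
- $N_{uv}=N(T^u)\cap N(T^v)$ has size divisible by $k$ for all $u,v$;
- $\operatorname{tr}(T_a^uT_b^v)=0$ for every rejected tuple.

The state of the record is the first component of $\nu$. If any record exists, permuting $\mathcal S$ shows that every state has one.

A *port* is a triple $p=(u,v,\pi)$, where $\pi$ is a permutation of $[K]$. Sort $N_{uv}$ by applying $\pi$ to the positions of its names in $T^u$. Cut the sorted list into consecutive groups of $k$. The value of the record at the port is

$$g_p=(T^u,\ T^v,\ \text{the group containing }\nu).$$

These values lie in a common set $\Sigma$ with $|\Sigma|\le|\mathcal S|^c$, where $c\ge k$ depends only on the game and $k$. Each value is compatible with at most $k$ states. The number $n_0$ of ports does not depend on $\mathcal S$.

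The views are the functions $\phi\circ g_p$, one for each port $p$ and each $\phi:\Sigma\to\mathbb F_2$.

#### Proof of achievability for Lemma 3

Each $P_a^u$ is block diagonal along the orbits of the permutations underlying $\rho^u$. These orbits have size at most $|\mathcal O|$. Tensor the strategy with $I_k$, and call each set of the form $\text{orbit}\times[k]$ a $u$-block. Identify the new index set with $[n]$. Blocks have size at most $K$, and their intersections have sizes divisible by $k$.

Let $O(i)$ be the union of the blocks containing $i$. Join two distinct indices if they lie in a common $O(i)$. This graph has degree less than $\Delta$, so it has a proper coloring $\chi:[n]\to[\Delta]$.

Given $s^n$, give index $i$ the name $(s_i,\chi(i))$. Its table $T^u$ lists the names of its $u$-block in index order, with the corresponding blocks of the projections.

Names are distinct within $O(i)$, so intersections of name sets correspond exactly to intersections of blocks. For a rejected tuple, the zero trace in the strategy is a sum of nonnegative traces over pairs of blocks. Each of these is therefore zero, and we have valid records.

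At a port, the groups partition each intersection of blocks in a way that does not depend on $s^n$. Members of a group have equal port values. This is a $k$-sharing. ∎

#### Proof of converse for Lemma 3

Let $X^n$ be admissible, with names $\nu_i$ and states $S_i$. Apply Lemma 2 with error $\eta/2$ to each $g_p(X^n)$. Generate the partitions $\Pi_p$ independently given $X^n$, and write $\Pi=(\Pi_p)_p$. Then $I(\Pi;S^n)\le n_0\tau n$, and

$$\frac1J\sum_jH(f_j(X^n))\ge\frac1{n_0}\sum_p\mathbb E|\Pi_p|-\frac{\eta n}{2}.\tag{6}$$

For a question $u$, consider the equivalence relation generated by all $\Pi_p$ whose port contains $u$ as either question. Call its classes $u$-classes. The table $T^u$ is constant on each $u$-class. A class is *bad* if two of its members have the same name.

*Few indices lie in bad classes.* A bad class of size $r$ has at most $\min(K,r-1)\le rK/(K+1)$ distinct names. Given $\Pi$, we can describe $S^n$ by giving the position of each $\nu_i$ in its table $T^u$, followed by one state for each distinct name in each $u$-class. Let $\beta_u$ count the indices in bad $u$-classes. Then

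$$n\log|\mathcal S|-n_0\tau n\le H(S^n|\Pi)\le n\log K+\Big(n-\frac{\mathbb E\beta_u}{K+1}\Big)\log|\mathcal S|.$$

Hence $\beta=\sum_u\beta_u$ satisfies

$$\mathbb E\beta\le\frac{|\mathcal Q|(K+1)(n_0\tau+\log K)}{\log|\mathcal S|}\,n\le\frac{\eta n}{2}\tag{7}$$

for large $\mathcal S$, uniformly in $n$ and $X^n$.

*Each realization gives a strategy.* Fix $(X^n,\Pi)$ and split all bad classes into singletons. If $i,i'$ lie in the same $u$-class, let $M_a^u[i,i']=T_a^u[\nu_i,\nu_{i'}]$, using the table of that class. Set all other entries to zero. Each block is a principal submatrix of $T_a^u$, so (5) applies.

Fix $u,v$, and let $C$ be a nonempty intersection of a $u$-class and a $v$-class. Its members have distinct names in a common set $N_{uv}$. With $e_\nu$ denoting the standard basis vectors, put

$$\psi_C=\sum_{i\in C}e_{\nu_i}\otimes e_{\nu_i},\qquad \psi=\sum_{\nu\in N_{uv}}e_\nu\otimes e_\nu,\qquad \Theta=\sum_{(a,b)\text{ accepted}}T_a^u\otimes T_b^v.$$

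The contribution of $C$ to the sum of accepted traces is $\psi_C^{\mathsf T}\Theta\psi_C$. The matrix $\Theta$ is an orthogonal projection. Also $\psi^{\mathsf T}(T_a^u\otimes T_b^v)\psi=\operatorname{tr}(T_a^uT_b^v)$, which vanishes on rejected tuples. Thus $\Theta\psi=\psi$, and

$$\psi_C^{\mathsf T}\Theta\psi_C\ge\frac{(\psi_C^{\mathsf T}\psi)^2}{\|\psi\|^2}=\frac{|C|^2}{|N_{uv}|}.$$

Write $C_{uv}(i)$ and $N_{uv}(i)$ for the sets belonging to index $i$. We have shown that

$$\mathbb E_{u,v}\sum_i\frac{|C_{uv}(i)|}{|N_{uv}(i)|}\le\omega n.\tag{8}$$

*Most indices are singletons at most ports.* Suppose that $i$ lay in no bad class and shares a class of $\Pi_{(u,v,\pi)}$ with some $i'\ne i$. Then $i'\in C_{uv}(i)$, and the distinct names $\nu_i,\nu_{i'}$ fall in the same group under $\pi$. For fixed $i'$, the last event holds for a fraction

$$\frac{k-1}{|N_{uv}(i)|-1}\le\frac{k}{|N_{uv}(i)|}$$

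of all $\pi$. Sum over $i'$ and use (8). On average over ports, at least $n-\beta-k\omega n$ indices are singletons of $\Pi_p$. Together with (6) and (7), this proves (b). ∎

### C. Proof of Theorem 1

Choose an integer $k\ge1/\epsilon$ and a positive rational $\epsilon'\le\epsilon/3$. Given a Turing machine and integers $t\ge1$ and $N\ge2$, apply Lemma 3 to $\mathcal G_t$ with $\mathcal S=[N]$. Then apply Lemma 1 with error $\epsilon'$. If there are no records, use instead a fixed incompressible instance: a uniform output on a large alphabet, unaffected by the action, with Hamming distortion.

If the machine halts, every one of these instances has $R\le\ell/k\le\epsilon\ell$.

If it does not halt, choose $t$ with $k\omega(\mathcal G_t)\le\epsilon'$. For large $N$, either there are no records or $h\ge1-2\epsilon'$, which gives $R\ge(1-3\epsilon')\ell$. In both cases the instance is incompressible.

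Suppose that an algorithm as in the theorem exists. Run it in parallel on the instances for all $(t,N)$. Some run halts exactly when the machine does not halt. This would make non-halting recursively enumerable, a contradiction. ∎

## IV. Accuracy of the single-letter bound

Although $R_1/R$ is unbounded, the single-letter rate still gives a general converse.

**Theorem 2 (Square-root law).** *For every instance and every feasible $(B,D)$,*

$$R(B,D)\le R_1(B,D)\le R(B,D)+\sqrt{2R(B,D)\log|\mathcal Y|}.$$

*There are simple instances with $R/\log|\mathcal Y|$ positive and arbitrarily small for which $R_1\ge R+\frac15\sqrt{R\log|\mathcal Y|}$.*

In particular, (1) determines exactly when the optimal rate is zero.

### A. Proof of the upper bound

We condition on a random set of outputs, a device from [17], [18]. Take an $(n,2^{nR'})$ code and an integer $1\le m<n$. Independently choose a uniform ordering $i_1,\dots,i_n$ and a uniform $r\in[m]$. Let $(S,A,Y,\hat Y)$ be the variables at position $i_r$, and put

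$$V=(r,i_1,\dots,i_r,Y_{i_1},\dots,Y_{i_{r-1}}).$$

Then $V-(S,A)-Y$ is a Markov chain, and the cost and distortion are those of the code. Resampling $\hat Y$ given $(Y,V)$ produces a law of the form in (1) and changes none of the relevant quantities.

The chain rule applied to the message gives $I(Y;\hat Y|V)\le nR'/m$. For any $T\subseteq[n]$, independence of the states gives

$$\sum_{i\notin T}I(Y_T;S_i)\le H(Y_T)\le|T|\log|\mathcal Y|.$$

Averaging yields $I(V;S)\le m\log|\mathcal Y|/(2(n-m))$. Let $n\to\infty$ with $m/(n-m)\to\theta>0$. By lower semicontinuity, every achievable $R'$ satisfies

$$R_1(B,D)\le R'+\frac{R'}{\theta}+\frac\theta2\log|\mathcal Y|.$$

Optimizing over $\theta$ and $R'$ proves the bound. ∎

### B. Example showing sharpness

Fix $k>20$, put $L=4k(k+2)$, and let $N$ be a large perfect square. The state is uniform on $[N]$. The action selects a $k$-element set $X\subseteq[N]$ containing the state, and the channel replaces an invalid choice by a fixed valid one. The output is $(X,b)$, where $b$ is independent and uniform on $[L]$.

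A reconstruction $(e,z)\in[L]^k\times[N]$ has distortion zero if $b$ is an entry of $e$ and $z=g(X,e)$. Otherwise it has distortion one. The function $g$ is chosen below. Any $k$ letters can use one set $X$ and one tuple $e$, so

$$R\le\frac{\log N}{k}+\log L,\qquad \log|\mathcal Y|=k\log N+O_k(1).\tag{9}$$

Call $x$ *rich* for $\mathcal D\subseteq\hat{\mathcal Y}$ if $(e,g(x,e))\in\mathcal D$ for at least $2(k+2)$ tuples $e$. Choose $g$ uniformly at random. For $|\mathcal D|=\sqrt N$, the sets $x$ are independently rich, each with probability at most $2^{L^k}N^{-k-2}$. The probability that some such $\mathcal D$ has at least $\sqrt N$ rich sets is at most

$$(L^kN)^{\sqrt N}\big(N^k2^{L^k}N^{-k-2}\big)^{\sqrt N}<1.$$

Fix $g$ for which this does not happen.

Take any zero-distortion law in (1), and let $\mathcal D_v=\{\hat y:p(\hat y|v)\ge N^{-1/2}\}$. This set has at most $\sqrt N$ elements. Let $p$ be the probability that $X$ is rich for $\mathcal D_V$. On that event, $V$ confines $S$ to at most $k\sqrt N$ values. Hence

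$$I(V;S)\ge\frac p2\log N-\log k-1.$$

If $X$ is not rich, fewer than $L/2$ values of $b$ have a correct reconstruction in $\mathcal D_V$. Since $b$ is independent of $(X,V)$, we have $\Pr(\hat Y\notin\mathcal D_V)\ge(1-p)/2$. Also $H(\hat Y|Y)\le k\log L$. Thus

$$I(Y;\hat Y|V)\ge\frac{1-p}{4}\log N-k\log L.$$

Therefore $R_1\ge\frac14\log N-O_k(1)$, and $R>0$ by the first part of the theorem. By (9), as $N\to\infty$,

$$R_1-R\ge\Big(\frac14-\frac1k-o(1)\Big)\sqrt{R\log|\mathcal Y|},\qquad \frac{R}{\log|\mathcal Y|}\le\frac1{k^2}+o(1).$$

This completes the proof of Theorem 2. ∎

## V. Conclusion and future directions

Over general finite alphabets, the optimal rate of lossy compression with non-causal actions has no computable characterization and no computable constant-factor approximation. Without side information, the single-letter rate of [1] determines it up to a square-root term, and that term is necessary for this bound.

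Our alphabets are very large. We do not know whether the rate is uncomputable for alphabets of some fixed size, or whether a single rational instance can have a noncomputable rate. It is also open whether another computable bound can improve the order of the error in Theorem 2.

## Appendix: Proof of Lemma 2

For random vectors $A,A'$ in $\mathbb F_2^n$, the Ruzsa distance is

$$d_{\rm R}[A;A']=H(\tilde A+\tilde A')-\tfrac12H(A)-\tfrac12H(A'),$$

where $\tilde A,\tilde A'$ are independent copies. It is unchanged by translating either argument. We use four known results.

- **(T1) Entropic Balog–Szemerédi–Gowers lemma** [11, Lemma A.2]. With $Z=A+A'$, the average over $z$ of $d_{\rm R}[(A|Z=z);(A'|Z=z)]$ is at most $3I(A;A')+2H(Z)-H(A)-H(A')$.
- **(T2) Polynomial Freiman–Ruzsa theorem** [11, Theorem 1.8]. Some subspace $\mathcal C$ has $d_{\rm R}[A;U_{\mathcal C}]\le6d_{\rm R}[A;A]$, where $U_{\mathcal C}$ is uniform on $\mathcal C$.
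- **(T3) Marton's inequality** [19]. A vector in $\mathbb F_2^r$ of entropy $r-\zeta$ can be coupled to a uniform vector with expected Hamming distance at most $\sqrt{r\zeta}$.
- **(T4) Linearity testing** [20], [21]. If a Boolean function has $f(U)+f(U')\ne f(U+U')$ with probability $\theta$ for independent uniform $U,U'$, then it differs from some linear function on at most a fraction $\theta$ of inputs.

Fix $\delta\in(0,1/2]$ and put $\tau=(3+\log c)/\delta^2$. Constants in $O(\cdot)$ depend only on $c$. Write $X=X^n$. Products of vectors are coordinatewise, and $|a|$ is Hamming weight. A *fresh* function is a uniform map $\Sigma\to\mathbb F_2$ independent of everything introduced before it.

### A. Hashes lie near one linear code

Take fresh functions $\phi_1,\phi_2,\dots$, and put

$$P_s=(\phi_r,\phi_r(X))_{r\le s},\qquad h_s=H(\phi_{s+1}(X)|\phi_{s+1},P_s).$$

The sequence $h_s$ is nonincreasing in $[0,n]$. Hence some $s\le2/\delta$ has $h_s-h_{s+2}\le\delta n$. Fix this $s$, take a fresh $\alpha$, and set

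$$W=(P_{s+1},\alpha),\qquad A=\alpha(X).$$

Note that $I(W;X,S^n)\le(s+1)n$.

Let $A'=(\alpha+\phi_{s+1})(X)$. Given $(P_s,\alpha,\phi_{s+1})$, each of $A$, $A'$ and $A+A'$ has conditional entropy $h_s$. The conditional mutual information of $A$ and $A'$ is $h_s-h_{s+1}$. Once their sum is fixed, they are translates of each other. So (T1) gives

$$\mathbb E_w\,d_{\rm R}[(A|W=w);(A|W=w)]\le3\delta n.$$

Use (T2) to choose a subspace $\mathcal C=\mathcal C(W)$. A bar will denote reduction modulo $\mathcal C$. For fixed $W$,

$$d_{\rm R}[A;U_{\mathcal C}]=H(\bar A)+\tfrac12(\dim\mathcal C-H(A)),\qquad H(A)\le H(\bar A)+\dim\mathcal C.$$

It follows that

$$H(\bar A|W)=O(\delta n),\qquad \mathbb E\dim\mathcal C\le h_{s+1}+O(\delta n).\tag{10}$$

Take a fresh $\beta$ and put $B=\beta(X)$. With all entropies conditioned on $(W,\beta)$,

$$
\begin{aligned}
H(A+B)&\ge H(\bar A+\bar B)+H(A|\bar A,B)\\
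&\ge H(\bar B)+H(A|B)-2H(\bar A).
\end{aligned}
$$

Here $H(A+B)=h_{s+1}$ and $H(A|B)=h_{s+2}$. Therefore

$$H(\bar B|W,\beta)=O(\delta n).\tag{11}$$

### B. Multiplication by a hash nearly preserves the code

For $a\in\mathbb F_2^n$, let $\lambda(a)$ be the codimension in $\mathcal C$ of $\{v\in\mathcal C:av\in\mathcal C\}$. Counting linear constraints gives

$$\lambda(a+a')\le\lambda(a)+\lambda(a'),\qquad \lambda(aa')\le\lambda(a)+\lambda(a'),\qquad \lambda(a)\le|a|.\tag{12}$$

Take fresh $\gamma,\gamma'$ and put $\Gamma=\gamma(X)$. The product $\beta\gamma$ is the sum of $\beta\gamma+\gamma'$ and $\gamma'$. Each of these is uniform and independent of $(X,W)$. Two applications of (11) give

$$H(\overline{B\Gamma}\,|W,\beta,\gamma)=O(\delta n).$$

Given $(W,B)$, the pair $(\bar\Gamma,\overline{B\Gamma})$ confines $\Gamma$ to an affine space of dimension $\dim\mathcal C-\lambda(B)$. Thus

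$$h_{s+2}=H(\Gamma|W,\beta,\gamma,B)\le\mathbb E\dim\mathcal C-\mathbb E\lambda(B)+O(\delta n).$$

By (10),

$$\mathbb E\lambda(B)=O(\delta n).\tag{13}$$

### C. Large coordinate sets have large rank

For $T\subseteq[n]$, let $\operatorname{rk}(T)$ be the dimension of the projection of $\mathcal C$ onto $T$. Put

$$\xi=\max_T\big(|T|-6c\operatorname{rk}(T)\big),$$

and let $T=T(W)$ attain the maximum. We claim that $\mathbb E\xi=O(\delta n)$.

Let $r=\lceil2c\log|\mathcal S|\rceil\le3c\log|\mathcal S|$. By a union bound, $r$ fresh functions are jointly injective on $\Sigma$ with probability at least $1/2$. Hence

$$
\begin{aligned}
2rH(B_T|W,\beta)&\ge H(X_T|W)\\
&\ge H(S_T|W)-n\log c\\
&\ge\mathbb E|T|\log|\mathcal S|-(s+1+\log c)n.
\end{aligned}
$$

By (11), $H(B_T|W,\beta)\le\mathbb E\operatorname{rk}(T)+O(\delta n)$. Dividing by $\log|\mathcal S|\ge\tau$ proves the claim.

Choose an information set $\mathcal B=\mathcal B(W)$, so that projection from $\mathcal C$ to $\mathbb F_2^{\mathcal B}$ is bijective. Suppose that $a$ vanishes on $\mathcal B$. Then $av\in\mathcal C$ holds exactly when $av=0$, so $\lambda(a)=\operatorname{rk}(\operatorname{supp}a)$. Consequently,

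$$a_{\mathcal B}=0\quad\Longrightarrow\quad |a|\le6c\lambda(a)+\xi.\tag{14}$$

### D. A long code test

The vector $B$ is determined by $\bar B$ and $B_{\mathcal B}$. By (10) and (11),

$$H(B_{\mathcal B}|W)\ge\mathbb E|\mathcal B|-O(\delta n).$$

By (T3) and Jensen's inequality, we can couple $B_{\mathcal B}$ to a vector $U$ that is uniform given $W$, with expected distance $O(\sqrt\delta\,n)$.

For each $W$ and $u\in\mathbb F_2^{\mathcal B}$, let $F(u)\in\mathbb F_2^n$ minimize $\lambda$ among the vectors that agree with $u$ on $\mathcal B$. One candidate for $F(U)$ is obtained by overwriting $B_{\mathcal B}$ with $U$. So (12) and (13) give

$$\mathbb E\lambda(F(U))=O(\sqrt\delta\,n).\tag{15}$$

Let $U,U',U''$ be independent and uniform given $W$. Following the test in [12], consider the vectors

$$F(U)+F(U')+F(U+U'),\qquad F(U)F(U')+F(U'')+F(UU'+U'').$$

Both vanish on $\mathcal B$, and every argument of $F$ is uniform. By (12), (14) and (15), both have expected weight $O(\sqrt\delta\,n)$.

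Fix $W$. Let $\theta_i$ be the sum of the probabilities that their $i$th coordinates are nonzero. By (T4), $F_i$ is within distance $\theta_i$ of a linear function $g$. A union bound gives

$$\Pr\big(g(U)g(U')\ne g(UU')\big)\le5\theta_i.$$

If $g$ involves at least two coordinates, then $g(u)g(u')+g(uu')$ is a nonzero bilinear form. It equals one with probability at least $1/4$, so $\theta_i\ge1/20$.

In every case, therefore, $F_i$ is within distance $20\theta_i$ of a function $G_i$ that is either zero or a single coordinate $u_{j(i)}$. For $i\in\mathcal B$ we have $F_i(u)=u_i$, and we take $j(i)=i$.

The linear map $G=(G_i)_i$ satisfies $\mathbb E|F(U)+G(U)|=O(\sqrt\delta\,n)$. Hence $\mathbb E\lambda(G(U))=O(\sqrt\delta\,n)$. Since $G(u)=G(U)+G(U+u)$ for every $u$,

$$\mathbb E\max_u\lambda(G(u))=O(\sqrt\delta\,n).\tag{16}$$

### E. The partition

The vector $B+G(B_{\mathcal B})$ vanishes on $\mathcal B$. By (12), (13), (14) and (16), its expected weight is $O(\sqrt\delta\,n)$.

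Call $i$ *regular* if $G_i$ is a coordinate function and $X_i=X_{j(i)}$. Given $(W,X)$, the function $\beta$ is uniform. So the $i$th coordinate of $B+G(B_{\mathcal B})$ is a fair bit whenever $i$ is not regular. The expected number of such indices is therefore $O(\sqrt\delta\,n)$.

Let $\Pi$ group the regular indices according to $j(i)$ and make every other index a singleton. Then $X_i$ is constant on each class. By (10),

$$\mathbb E|\Pi|\le\mathbb E|\mathcal B|+O(\sqrt\delta\,n)\le H(\phi(X)|\phi)+O(\sqrt\delta\,n).$$

Finally, $\Pi$ is determined by $W$ and the set of regular indices. Thus $I(\Pi;X)\le(s+2)n\le\tau n$. Choosing $\delta$ small enough in terms of $c$ and $\eta$ proves the lemma. ∎
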